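# Layered Value-Position Encoding Is Within a Sharp Constant Factor of the Best Compressor for Every Model Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, value-position encoding for federated learning (FL) is compared, on each individual model update, with the best compressor for the same uplink capacity. The competitor may use any vector quantizer and shared randomness, and it may be designed with full knowledge of the values in the update. A deterministic layered encoder is shown to attain at least a fraction $1/c_\star$ of the competitor's contraction factor, up to a term that vanishes with the dimension. Here
$$c_\star=2\int_0^1\Big(\frac{d}{dp}\sqrt{p(1-p)h(p)}\Big)^2dp\approx 2.033,$$
and $h$ is the binary entropy in nats. No layered encoder achieves a smaller constant. The result follows from an inequality in rate-distortion theory: for every real source of finite variance and every rate, time-shared entropy-coded scalar quantization achieves at least $1/c_\star$ of Shannon's distortion reduction, and this constant is optimal. It is also shown that $2c_\star$ times Shannon's rate always suffices to match Shannon's distortion.

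## I. Introduction

In federated learning (FL), devices repeatedly send model updates to a parameter server (PS). Over a wireless uplink, the budget can be far below one bit per entry. The FedSpar framework of Yun, Oh, Jeon, and Poor [1] addresses this regime by sending the positions of the $S$ largest entries losslessly and their values with a $Q$-level scalar quantizer. Its distinctive step is to optimize $(S,Q)$ anew for each update. At 0.1 to 0.4 bit per entry, it outperforms the vector-quantization baselines tested in [1]. This raises a question: *for the update at hand, how much better than an optimized value-position encoder can any compressor be?*

One line of earlier work studies the worst-case input. Albasyoni, Safaryan, Condat, and Richtárik [2] and Zhu, Ghosh, and Mazumdar [3] give nearly matching bounds on the number of bits needed to compress all unit vectors. Such bounds do not measure the loss on an update that is much easier to compress than the worst one. Another line adapts a scalar quantizer to its input under an entropy constraint [4], [5]. Its guarantees compare the result with other scalar quantizers.

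Classical source coding does compare scalar quantizers with arbitrary codes, mostly through additive gaps. Entropy-coded scalar quantization loses at most 0.754 bit per sample for every source [6], [7], and it loses 0.255 bit at high resolution [8]. A universal additive bound therefore says nothing at 0.1 or 0.2 bit per entry. The low-rate behavior is known for particular sources, including the Gaussian [9] and the uniform [10]. To our knowledge, no multiplicative bound valid for all sources and rates has been given.

In this paper, we prove such a bound and determine its optimal constant. The contributions are as follows.

- We prove that time-shared entropy-coded scalar quantization retains at least $1/c_\star$ of the optimal distortion reduction, for every source and rate. We construct a source for which the constant is tight.
- We prove that multiplying the rate by $2c_\star$ removes the loss entirely. The best constant in this second statement lies in $[c_\star,2c_\star]$, and we do not determine it.
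- We transfer both bounds to individual updates, with no statistical model, using a layered value-position encoder. The constant $c_\star$ remains optimal for encoders of this form. In contrast, optimizing $(S,Q)$ alone gives no constant factor as the capacity tends to zero.

*Notation:* Boldface letters denote vectors. Entropy $H$, mutual information $I$, and relative entropy $D(\cdot\|\cdot)$ are in nats. We write $h(p)=-p\ln p-(1-p)\ln(1-p)$.

## II. System Model

Consider one uplink transmission of a nonzero update $\boldsymbol g\in\mathbb R^N$, $N\ge2$, which may include an error-feedback residual. A *compressor with capacity $C>0$* maps $\boldsymbol g$ to one of at most $2^{CN}$ messages, from which the PS forms $\hat{\boldsymbol g}$. The device and the PS may share a random seed independent of $\boldsymbol g$. Following the convention of [1], a real scale parameter costs 32 bits and is treated as exact.

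The *contraction factor* on $\boldsymbol g$ is
$$\zeta(\boldsymbol g)=1-\frac{\mathbb E\|\boldsymbol g-\hat{\boldsymbol g}\|^2}{\|\boldsymbol g\|^2}.$$
The parameter optimization in [1] seeks to maximize this quantity, and the convergence analysis there rests on a lower bound for it.

A compressor designed for one known vector needs no bits. We therefore let the competitor know the values of the entries, but not their positions:
$$\zeta^\star(\boldsymbol g,C)=\sup\ \frac1{N!}\sum_\pi\zeta(\pi\boldsymbol g).\tag{1}$$
The sum is over all permutations of the coordinates, and the supremum is over all compressors with capacity $C$. The supremum is taken separately for each $\boldsymbol g$. Thus $\zeta^\star$ bounds the contraction factor of every compressor whose performance does not depend on the order of the coordinates.

We also need two functions associated with a real random variable $X$ of finite variance.

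- **Optimal coding:** Let
$$V^\star(R)=\sup\{\operatorname{Var}\mathbb E[X|J]:\ I(X;J)\le R\}.$$
Then $\operatorname{Var}X-V^\star(R)$ is Shannon's distortion-rate function for squared error. The function $V^\star$ is concave and nondecreasing, with $V^\star(0)=0$.
- **Scalar quantization:** A *quantizer* $W$ is the index of the cell containing $X$ in a finite partition of $\mathbb R$ into intervals. Let $V_{\rm s}(R)$ be the supremum of
$$t\operatorname{Var}\mathbb E[X|W_1]+(1-t)\operatorname{Var}\mathbb E[X|W_2]\tag{2}$$
over quantizers $W_1,W_2$ and $t\in[0,1]$ with $tH(W_1)+(1-t)H(W_2)\le R$. Since there is only one constraint, mixing more than two quantizers gives the same value.

## III. Layered Value-Position Encoding

In this section, we describe the encoder. It groups entries of similar value into *layers* and sends the positions of the layers by a combinatorial index. This is the principle of permutation codes, whose connection with entropy-coded quantization is due to Berger [11]. We combine it with a deterministic form of time sharing.

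### A. Compression Strategy

**1) Normalization and rounding.** Scale $\boldsymbol g$ so that $\|\boldsymbol g\|^2=N$, and put $\epsilon=N^{-1/2}$. Round each entry toward zero to the grid
$$\{0\}\cup\{\pm\epsilon(1+\epsilon)^j:\ j=0,1,\dots,\ \epsilon(1+\epsilon)^j\le\sqrt N\},$$
which has $K=O(\sqrt N\ln N)$ points. The rounded vector $\tilde{\boldsymbol g}$ satisfies $|g_i-\tilde g_i|\le\epsilon\max\{1,|g_i|\}$, so
$$\|\boldsymbol g-\tilde{\boldsymbol g}\|^2\le2\epsilon^2N.\tag{3}$$
Let $X$ have the empirical distribution of $\tilde{\boldsymbol g}$. Then $\operatorname{Var}X\le1$.

**2) Quantizer selection.** Put $M=\lceil\sqrt N\rceil$, $R=C\ln2$, and
$$\eta=\frac{(3K\lceil\log_2(N+1)\rceil+M+34)\ln2+M\ln N}{N}=O\Big(\frac{\ln^2N}{\sqrt N}\Big).$$
If $R<\eta$, send nothing and set $\hat{\boldsymbol g}=\boldsymbol 0$. Otherwise, choose $W_1,W_2,t$ attaining $V_{\rm s}(R-\eta)$, by a fixed rule known to the PS.

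Under $W_j$, the *cost* of an entry is minus the natural logarithm of the probability of its cell. This cost lies in $[0,\ln N]$. The *error* of an entry is the squared distance from its rounded value to the mean of $X$ in that cell.

**3) Block assignment.** Divide the coordinates into $M$ consecutive blocks of length at most $M$. Consider the linear program that assigns a fraction of each block to $W_1$ and the rest to $W_2$, minimizing the total error subject to total cost at most $N(R-\eta)$. Using the fraction $t$ in every block is feasible and has error $N(\operatorname{Var}X-V_{\rm s}(R-\eta))$.

An optimal vertex has at most one fractional block. Assign that block to the quantizer that gives it the smaller error. The blocks now form two sub-vectors, one for each quantizer, and
$$\text{cost}\le N(R-\eta)+M\ln N,\qquad \text{error}\le N\big(\operatorname{Var}X-V_{\rm s}(R-\eta)\big).\tag{4}$$

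**4) Position encoding.** In sub-vector $j$, the entries lying in one cell of $W_j$ form a layer. The device sends a header containing the scale, the histogram of $\tilde{\boldsymbol g}$, the block labels, and the layer sizes. For each sub-vector, it then sends the index of its partition among all partitions with those layer sizes.

If the layer sizes are $n_k$ and the cell probabilities are $p_k$, the multinomial theorem gives
$$\binom{\sum_kn_k}{n_1,n_2,\dots}\le\prod_kp_k^{-n_k}.$$
The two indices therefore take at most $2+\text{cost}/\ln2$ bits. By (4) and the definition of $\eta$, the whole message has at most $CN$ bits.

### B. Reconstruction Strategy

The PS recovers $W_1$, $W_2$, and their cell means from the histogram. It decodes the positions, fills each layer with its cell mean, and restores the scale. We denote the resulting contraction factor by $\zeta_{\rm lay}(\boldsymbol g,C)$.

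## IV. Performance Analysis

In this section, we first compare $V_{\rm s}$ with $V^\star$. We then return to individual updates.

### A. Scalar Quantization versus Optimal Coding

Let $U$ be uniform on $(0,1)$, and define
$$L(p)=\sqrt{p(1-p)h(p)},\qquad Z=L'(U),\qquad\sigma^2=\mathbb E[Z^2],\qquad c_\star=2\sigma^2.\tag{5}$$
The function $L$ is concave, being the geometric mean of two nonnegative concave functions. It also satisfies $L(1-p)=L(p)$. Hence $Z$ is symmetric and is a nonincreasing function of $U$. It is constructed so that every two-cell quantizer satisfies $\operatorname{Var}\mathbb E[Z|W]=H(W)$.

**Lemma 1.** *The source $Z$ has the following properties.*

*(a) $2<c_\star<2.061$.*

*(b) For $\bar Z=Z/\sigma$ and every real $\lambda$,*
$$\Lambda(\lambda):=\ln\mathbb E\,e^{\lambda\bar Z}\le\frac{5\lambda^2}{16}+\ln\Big(1+\frac{3\lambda^2}{16}\Big)\le\frac{\lambda^2}2.$$

*(c) $\operatorname{Var}\mathbb E[Z|W]\le H(W)$ for every finite-valued random variable $W$.*

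*Proof:* See Appendix A. ∎

Numerical integration gives $c_\star\approx2.033$. The proofs do not use this approximation.

The main step compares the two Lagrangians
$$\Gamma_\theta(X)=\max_W\{\operatorname{Var}\mathbb E[X|W]-\theta H(W)\},\qquad \Phi(X)=\sup_J\{\operatorname{Var}\mathbb E[X|J]-2I(X;J)\},$$
where $W$ ranges over quantizers and $J$ over all random variables.

**Lemma 2.** *For every finitely supported $X$,*
$$\Gamma_{2/c_\star}(X)\ge\frac{\Phi(X)}{c_\star}\qquad\text{and}\qquad\Gamma_{1/c_\star}(X)\ge\Phi(X).$$

*Proof:* See Appendix B. ∎

The proof considers a counterexample with the smallest support. For such a source, no threshold explains much variance. This forces the source to be dominated by a multiple of $Z$, and Lemma 1 then gives a contradiction.

**Theorem 1.** *For every real $X$ of finite variance and every $R\ge0$,*
$$V_{\rm s}(R)\ge\frac{V^\star(R)}{c_\star}\qquad\text{and}\qquad V_{\rm s}(2c_\star R)\ge V^\star(R).\tag{6}$$
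*For $X=Z$, we have $V_{\rm s}(R)\le R$ and $\lim_{R\to0}V^\star(R)/R=c_\star$. Hence the constant in the first inequality is optimal, and the constant in the second cannot be reduced below $c_\star$.*

*Proof:* See Appendix C. ∎

Theorem 1 requires no density, symmetry, or tail condition beyond finite variance. Time-shared scalar quantizers are causal source codes in the sense of Neuhoff and Gilbert [12], so (6) also bounds the cost of causality for memoryless sources.

### B. Guarantee for Individual Updates

**Theorem 2.** *For every nonzero $\boldsymbol g\in\mathbb R^N$ and every $C>0$,*
$$\zeta_{\rm lay}(\boldsymbol g,C)\ge\frac{\zeta^\star(\boldsymbol g,C)}{c_\star}-\xi_N,\qquad \zeta_{\rm lay}(\boldsymbol g,2c_\star C)\ge\zeta^\star(\boldsymbol g,C)-\xi_N,$$
*where*
$$\xi_N=\frac{2\eta}{C\ln2}+\frac8{\sqrt N}=O\Big(\frac{(1+1/C)\ln^2N}{\sqrt N}\Big).$$

*Proof:* See Appendix D. ∎

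The term $\xi_N$ does not depend on $\boldsymbol g$. We have not optimized the header, so the guarantee is asymptotic and is not informative at the model sizes simulated in [1].

The factor $c_\star$ does not come from our particular choice of layers. Call a compressor *layered* if it does the following:

- It groups the $M$ blocks into any number of sub-vectors.
- It divides each sub-vector into layers, keeping equal entries together.
- It spends at least the logarithm of the multinomial coefficient on the positions in each sub-vector.
- It reconstructs each layer by a single number.

All choices may depend on $\boldsymbol g$, and everything except the positions may be sent for free.

**Theorem 3.** *For every $c\in(0,c_\star)$, there are $C>0$ and updates $\boldsymbol g$ of arbitrarily large dimension such that $\zeta(\boldsymbol g)<\zeta^\star(\boldsymbol g,C)/c$ for every layered compressor with capacity $C$.*

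*Proof:* See Appendix E. ∎

## V. Numerical Examples

### A. Updates with Equal Magnitudes

Let $\boldsymbol g\in\{\pm1\}^N$ and $C\le1$. Sending the first $\lfloor CN\rfloor$ signs shows that $\zeta^\star\ge\lfloor CN\rfloor/N$.

FedSpar reconstructs only $S$ entries, so its contraction factor is at most $S/N$. Its budget constraint is
$$S\log_2Q+64+\log_2\binom NS\le CN,\qquad Q\ge2.$$
This implies $S/N\le C$ and $(S/N)\log_2(2N/S)\le C$. Hence every choice of $(S,Q)$ gives
$$\zeta(\boldsymbol g)\le\frac{C}{\log_2(2/C)}.$$
For large $N$, the loss exceeds a factor of 2.3 at $C=0.4$ and 4.3 at $C=0.1$. It is unbounded as $C\to0$, whereas Theorem 2 bounds the asymptotic loss of the layered encoder by $c_\star$ at every capacity.

### B. Low-Rate Loss for Standard Sources

The table compares $Z$ with familiar sources. For the binary and uniform sources, $V^\star(R)\sim2R\operatorname{Var}X$, and the first segment of $V_{\rm s}$ ends at the median split (see [10] for the uniform case).

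| Source | $\lim_{R\to0}V^\star(R)/V_{\rm s}(R)$ |
|---|---|
| Gaussian [9] | $1$ |
| Symmetric binary | $2\ln2\approx1.386$ |
| Uniform | $\frac83\ln2\approx1.848$ |
| $Z$ in (5) | $c_\star\approx2.033$ |

## VI. Conclusion

In this paper, we have determined the largest factor by which optimal coding can exceed time-shared entropy-coded scalar quantization in distortion reduction. The factor is $c_\star\approx2.033$, and it is approached by an explicit source at low rate. In high dimension, the same factor governs layered value-position encoding of individual model updates. It remains open whether $V_{\rm s}(c_\star R)\ge V^\star(R)$ always holds. That inequality would make the bound on the rate sharp as well.

## Appendix A: Proof of Lemma 1

Define
$$\psi(p)=\frac{1-p}p\ln\frac1{1-p}=\sum_{k\ge1}\frac{1-p^k}{k(k+1)},\qquad\text{so that}\qquad\frac{h(p)}p=\ln\frac1p+\psi(p).\tag{7}$$

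**Part (a).** Put
$$p=\min\{U,1-U\},\quad q=1-p,\quad x=q-p,\quad \tau=\ln\frac qp,\quad \rho=\frac{h(p)}{pq}.$$
Then $x$ is uniform on $(0,1)$, and $\tau=\ln\frac{1+x}{1-x}\ge2x$. Differentiating $L$ gives $|Z|=(x\sqrt\rho+\tau/\sqrt\rho)/2$. Therefore
$$Z^2=x\tau+\frac{(x\rho-\tau)^2}{4\rho}.$$
Since $x\rho=h(p)/p-h(q)/q$, equation (7) yields
$$x\rho-\tau=\sum_{k\ge1}\frac{q^k-p^k}{k(k+1)}\in(0,x],$$
where we used $q^k-p^k\le(q-p)(p+q)^{k-1}$. Moreover,
$$h(p)=\ln2-\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\ge(1-x^2)\ln2=4pq\ln2.\tag{8}$$
Thus $4\rho\ge16\ln2>11$, and
$$x\tau<Z^2\le x\tau+\frac{x^2}{11}\le\frac{23}{22}x\tau.\tag{9}$$
As $\mathbb E[x\tau]=1$, we obtain $1<\sigma^2\le1+1/33$. This proves (a).

**Part (b).** The variable $\tau$ is the absolute value of a standard logistic variable, with $\mathbb P(\tau>t)=2/(1+e^t)$. Hence
$$\mathbb E\tau^2=\frac{\pi^2}3,\qquad \mathbb E\tau^4=\frac{7\pi^4}{15},\qquad \mathbb E\tau^k\le2\,k!.$$
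Integration by parts, together with $\int_0^1\tau/(1+x)\,dx=\pi^2/12$, gives
$$\mathbb E[x^3\tau]=\frac23,\qquad\mathbb E[x^2\tau^2]=\frac{\pi^2}9+\frac43,\qquad\mathbb E[x^3\tau^3]=\frac{2\pi^2}3+2.$$

We claim that
$$\mathbb E\bar Z^{2k}\le T_k:=(2k-1)!!\,\Big(\frac58\Big)^k\Big(1+\frac{3k}5\Big)\qquad(k\ge0).\tag{10}$$
Equality holds for $k=0,1$. For $k=2,\dots,5$, use $\sigma>1$ and (9):

| $k$ | Upper bound on $\mathbb EZ^{2k}$ | $T_k$ |
|---|---|---|
| 2 | $\pi^2/9+4/3+4/33+1/605<2.56$ | $>2.57$ |
| 3 | $(23/22)^3(2\pi^2/3+2)<9.81$ | $>10.25$ |
| 4 | $(23/22)^4\cdot7\pi^4/15<54.31$ | $>54.47$ |
| 5 | $(23/22)^5\cdot2\cdot5!<300$ | $>360$ |

When $k\ge5$ increases by one, the bound $(23/22)^k\,2\,k!$ is multiplied by $\frac{23}{22}(k+1)$. Meanwhile, $T_k$ is multiplied by at least $\frac58(2k+1)$, which is larger. This proves (10).

The odd moments vanish, so summing the exponential series gives
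$$\mathbb E\,e^{\lambda\bar Z}\le e^{5\lambda^2/16}\Big(1+\frac{3\lambda^2}{16}\Big).$$
The second inequality in (b) follows from $\ln(1+u)\le u$.

**Part (c).** Let $m(p)=L(p)/p=\mathbb E[Z\mid U<p]$, which is nonincreasing. By (7),
$$\frac{m(e^{-t})^2}{t^2}=\frac{1-e^{-t}}t\Big(1+\sum_{k\ge1}\frac{1-e^{-kt}}{t\,k(k+1)}\Big).$$
Both factors are positive and nonincreasing in $t>0$. Hence $t\mapsto m(e^{-t})$ is subadditive, and
$$0\le m(rp)-m(p)\le m(r)\qquad(0<r<1,\ 0<p\le1).$$
Splitting the cell $\{U<p\}$ at $rp$ increases the entropy by $p\,h(r)$. It increases the variance of the conditional mean by
$$\frac{pr}{1-r}\big(m(rp)-m(p)\big)^2\le\frac{pr}{1-r}m(r)^2=p\,h(r).$$
Every finite interval partition of $(0,1)$ is obtained by successive splits of this kind. So (c) holds for such partitions.

For a general $W$, order its values so that the means $m_w=\mathbb E[Z|W=w]$ are nonincreasing. Let $W'$ index the interval partition of $U$ with the same probabilities in the same order. The Hardy–Littlewood rearrangement inequality and Cauchy–Schwarz give
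$$\mathbb E[m_W^2]=\mathbb E[Zm_W]\le\mathbb E[Zm_{W'}]\le\sqrt{\operatorname{Var}\mathbb E[Z|W']}\,\sqrt{\mathbb E[m_W^2]}.$$
Thus $\operatorname{Var}\mathbb E[Z|W]\le H(W')=H(W)$. ∎

## Appendix B: Proof of Lemma 2

**Step 1: The optimal test channel.** We use the standard variational form of the rate-distortion Lagrangian (see, e.g., [13]). For a compactly supported probability measure $\nu$, put
$$\chi_\nu(x)=2\ln\int e^{xy-y^2/2}\,\nu(dy).$$
For every finitely supported $X$,
$$\Phi(X)+(\mathbb EX)^2=\sup_{Y\text{ bounded}}\{2\mathbb E[XY]-\mathbb E[Y^2]-2I(X;Y)\}=\max_\nu\mathbb E\chi_\nu(X).\tag{11}$$

The first equality follows by taking $Y=\mathbb E[X|J]$ in one direction and, in the other, by using
$$2\mathbb E[XY]-\mathbb E[Y^2]=\mathbb E\big[\mathbb E[X|Y]^2\big]-\mathbb E\big[(Y-\mathbb E[X|Y])^2\big].\tag{12}$$
For the second, note that
$$\mathbb E\,D(P_{Y|X}\|\nu)=I(X;Y)+D(P_Y\|\nu).\tag{13}$$
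Replace $I(X;Y)$ in (11) by the left side of (13). By the Gibbs variational principle, the maximum over channels is then $\mathbb E\chi_\nu(X)$, attained by
$$P_{Y|X=x}(dy)\propto e^{xy-y^2/2}\nu(dy).\tag{14}$$
Projecting $y$ onto the convex hull of the support of $X$ cannot decrease $\chi_\nu(X)$. A maximizing $\nu$ therefore exists by weak compactness.

Both Lagrangians are invariant under translation, so assume $\mathbb EX=0$. Fix a maximizing $\nu$, and let $Y$ be given by (14). By (12) and (13), this $Y$ attains the supremum in (11), has law $\nu$, and satisfies $Y=\mathbb E[X|Y]$.

Let $b$ be the smallest number such that $\mathbb Ee^{\delta X}\le e^{b\delta^2/2}$ for all real $\delta$. It is finite because $X$ is bounded. We record three facts.

- **(F1)** $\mathbb Ee^{\delta Y}\le e^{b\delta^2/2}$. This is Jensen's inequality applied to $Y=\mathbb E[X|Y]$.
- **(F2)** If $k$ is nondecreasing, so is $x\mapsto\mathbb E[k(Y)|X=x]$. By (14), its derivative is the conditional covariance of $k(Y)$ and $Y$.
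- **(F3)** If $b\le1$, then $\Phi(X)=0$. Indeed, $\mathbb E\chi_\nu(X)\le2\ln\int\mathbb Ee^{yX-y^2/2}\,\nu(dy)\le0$. This is the familiar link between sub-Gaussianity and transportation inequalities [14].

**Step 2: The effect of one split.** A *split* is a variable $W=1\{X>t\}$ with $p=\mathbb P(W=1)\in(0,1)$. Let $X_w$ have the law of $X$ given $W=w$. Put $p_w=\mathbb P(W=w)$ and
$$v=\operatorname{Var}\mathbb E[X|W]=\sum_wp_w(\mathbb EX_w)^2=\frac{\mathbb E[XW]^2}{p(1-p)}.$$
We claim that
$$\Phi(X)-\sum_wp_w\Phi(X_w)\le\min\Big\{\Phi(X),\ \frac{b}{1+b}\,v\Big\}.\tag{15}$$

The first bound holds because $\Phi\ge0$. For the second, obtain $\nu_\delta$ by tilting $\nu$ with density $e^{\delta y}/\mathbb Ee^{\delta Y}$ and then translating by $\delta$. Direct substitution and (F1) give
$$\chi_{\nu_\delta}(x)=\chi_\nu(x)+2\delta x-\delta^2-2\ln\mathbb Ee^{\delta Y}\ge\chi_\nu(x)+2\delta x-(1+b)\delta^2.$$
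Use $\nu_\delta$ in (11) for the source $X_w$, with $\delta=\mathbb EX_w/(1+b)$. This yields
$$\Phi(X_w)\ge\mathbb E\chi_\nu(X_w)-\frac b{1+b}(\mathbb EX_w)^2.$$
Averaging over $w$ proves (15).

**Step 3: Comparison with $Z$.** Realize $X$ as a nonincreasing function of $U$. Each split is then $W=1\{U<p\}$ almost surely, and $\mathbb E[\bar ZW]=L(p)/\sigma$.

Suppose that $\kappa,\gamma\ge0$ and that every split satisfies
$$\mathbb E[XW]\le\kappa\,\mathbb E[\bar ZW]+\gamma.$$
A nondecreasing function $f(X)$ is a constant plus a nonnegative combination of splits. The total weight of this combination is $\max f(X)-\min f(X)$. Since $X$ and $\bar Z$ are centered,
$$\mathbb E[Xf(X)]\le\kappa\,\mathbb E[\bar Zf(X)]+\gamma\,\big(\max f(X)-\min f(X)\big).\tag{16}$$

If $\gamma=0$, we also have
$$b\le\kappa^2.\tag{17}$$
To see this, note that $f(x)=\delta e^{\delta x}$ is nondecreasing for either sign of $\delta$. Convexity and (16) give
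$$\mathbb Ee^{\delta\kappa\bar Z}\ge\mathbb Ee^{\delta X}+\mathbb E[(\kappa\bar Z-X)f(X)]\ge\mathbb Ee^{\delta X}.$$
By Lemma 1(b), the left side is at most $e^{\kappa^2\delta^2/2}$.

**Step 4: A minimal counterexample.** Both assertions have the form $\Gamma_\theta\ge\alpha\Phi$ with $0<\alpha\le1$. Suppose one fails, and choose a centered counterexample $X$ with the smallest support. Write $\Phi=\Phi(X)$. Since $\Gamma_\theta\ge0$, we have $\Phi>0$.

Any split can be followed by an optimal quantizer on each side. The chain rules for variance and entropy, together with minimality, give
$$\alpha\Phi>\Gamma_\theta(X)\ge v-\theta h(p)+\alpha\sum_wp_w\Phi(X_w).$$
By (15), every split therefore satisfies
$$v\le\theta h(p)+\alpha\Phi\qquad\text{and}\qquad v\le\frac{1+b}{1+(1-\alpha)b}\,\theta h(p).\tag{18}$$
The second inequality in (18) implies
$$\mathbb E[XW]\le\kappa\,\mathbb E[\bar ZW],\qquad\text{where}\quad\kappa^2=\frac{\theta\sigma^2(1+b)}{1+(1-\alpha)b}.\tag{19}$$

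**Step 5: The case $\theta=1/c_\star$, $\alpha=1$.** Here $\theta\sigma^2=1/2$. Equations (17) and (19) give $b\le(1+b)/2$, so $b\le1$. By (F3), $\Phi=0$, a contradiction.

**Step 6: The case $\theta=2/c_\star$, $\alpha=1/c_\star$.** Here $\theta\sigma^2=1$, and $\alpha<1/2$ by Lemma 1(a). Equations (17) and (19) give
$$b\le\kappa^2\le\frac{1+b}{1+b/2}.$$
Thus $b\le\sqrt2$, and then $\kappa^2\le\sqrt2<1.44$. Every split satisfies
$$\mathbb E[XW]\le1.2\,\mathbb E[\bar ZW].\tag{20}$$
The first inequality in (18), combined with (8) and $\alpha=1/(2\sigma^2)$, also gives
$$\mathbb E[XW]\le\sqrt{\frac{L(p)^2}{\sigma^2}+\alpha\Phi\,p(1-p)}\le\frac{L(p)}\sigma+\frac{\Phi}{8\sigma\sqrt{\ln2}}\le\mathbb E[\bar ZW]+0.151\,\Phi.\tag{21}$$

We apply (21) to the central part of $Y$ and (20) to its tails. Take $Y$ conditionally independent of $U$ given $X$, so that $I(U;Y)=I(X;Y)$. Let $Y_1$ be $Y$ clipped to $[-1.6,1.6]$, and put $Y_2=Y-Y_1$. By (F2), both $\mathbb E[Y_1|X]$ and $\mathbb E[Y_2|X]$ are nondecreasing in $X$. The first takes values in an interval of length $3.2$. Hence (16) yields
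$$\mathbb E[XY_1]\le\mathbb E[\bar ZY_1]+0.4832\,\Phi,\qquad\mathbb E[XY_2]\le1.2\,\mathbb E[\bar ZY_2].$$

Put $\lambda(Y)=Y_1+1.2\,Y_2$. The Gibbs variational principle, applied to the law of $U$ given $Y$, gives
$$\mathbb E[\bar Z\lambda(Y)]\le I(U;Y)+\mathbb E\Lambda(\lambda(Y)).$$
Since $Y$ attains the supremum in (11), we conclude that
$$\Phi\le0.9664\,\Phi+\mathbb E\big[2\Lambda(\lambda(Y))-Y^2\big].\tag{22}$$

It remains to check that $\Lambda(\lambda(y))\le y^2/2$ for all $y$. For $|y|\le1.6$, this is Lemma 1(b). Otherwise write $|y|=1.6+s$, so that $|\lambda(y)|=1.6+1.2s$. The derivative of $\ln(1+3\lambda^2/16)$ is at most $\sqrt3/4$, and its value at $\lambda=1.6$ is $\ln1.48<0.393$. Lemma 1(b) gives
$$\Lambda(\lambda(y))\le(0.8+1.2s+0.45s^2)+(0.393+0.52s).$$
Consequently,
$$\frac{y^2}2-\Lambda(\lambda(y))\ge0.087-0.12s+0.05s^2=0.05(s-1.2)^2+0.015>0.$$
Now (22) gives $\Phi\le0.9664\,\Phi$, which contradicts $\Phi>0$. ∎

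## Appendix C: Proof of Theorem 1

**Finite support.** Let $(\theta,\alpha)$ be $(2/c_\star,1/c_\star)$ or $(1/c_\star,1)$, and put $R'=2\alpha R/\theta$. Linear programming duality gives
$$V_{\rm s}(R')=\inf_{\mu>0}\Big[\mu\theta R'+\max_W\{\operatorname{Var}\mathbb E[X|W]-\mu\theta H(W)\}\Big].$$
By Lemma 2 applied to $X/\sqrt\mu$, the inner maximum is at least $\alpha(V^\star(R)-2\mu R)$. Hence $V_{\rm s}(R')\ge\alpha V^\star(R)$. The two choices of $(\theta,\alpha)$ give the two inequalities in (6).

**General sources.** Let $X_n$ be the conditional means of $X$ on finite interval partitions chosen so that $X_n\to X$ in $L^2$. Every quantizer of $X_n$ defines a quantizer of $X$ with the same entropy and the same conditional means. For every $J$, we have $I(X_n;J)\le I(X;J)$ and $\mathbb E[X_n|J]\to\mathbb E[X|J]$ in $L^2$. Thus (6) passes to the limit.

**Sharpness.** For $X=Z$, Lemma 1(c) gives $V_{\rm s}(R)\le R$. Then (6) gives $V^\star(R)\le c_\star R$.

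Let $Z_n=\mathbb E[Z\mid\lceil nU\rceil]$ and $\sigma_n^2=\operatorname{Var}Z_n$, so that $\sigma_n^2\to\sigma^2$. For small $a>0$, define $J\in\{\pm1\}$ by
$$\mathbb P(J=\pm1\mid U)=\frac{1\pm aZ_n}2.$$
Then $\mathbb E[Z|J]=\mathbb E[Z_n|J]=a\sigma_n^2J$. For fixed $n$,
$$\operatorname{Var}\mathbb E[Z|J]=a^2\sigma_n^4,\qquad I(Z;J)\le I(U;J)=I(Z_n;J)=\frac{a^2\sigma_n^2}2+O(a^4).\tag{23}$$
The limit of $V^\star(R)/R$ as $R\to0$ exists by concavity. By (23), it is at least $2\sigma_n^2$. Letting $n\to\infty$ shows that it equals $c_\star$. ∎

## Appendix D: Proof of Theorem 2

We use the notation of Section III.

**The benchmark.** Fix a compressor with capacity $C$, and apply it to $\Pi\boldsymbol g$ for a uniformly random permutation $\Pi$. Let $J$ consist of the message and the seed. The vector $\boldsymbol G=\Pi\tilde{\boldsymbol g}$ is uniform on its type class, so the standard type-class estimate [15] gives
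$$H(\boldsymbol G)\ge NH(X)-K\ln(N+1).$$
Also $I(\boldsymbol G;J)\le NR$, and every $G_i$ has the law of $X$. Therefore
$$\frac1N\sum_iI(G_i;J)\le H(X)-\frac{H(\boldsymbol G|J)}N\le R+\eta.$$
By concavity of $V^\star$, any estimate of $\boldsymbol G$ from $J$ has mean squared error per entry at least $\operatorname{Var}X-V^\star(R+\eta)$. This number lies in $[0,1]$. The triangle inequality and (3) now give
$$\zeta^\star(\boldsymbol g,C)\le1-\operatorname{Var}X+V^\star(R+\eta)+3\epsilon.\tag{24}$$

**The layered encoder.** Suppose $R\ge\eta$. Equations (3) and (4) give
$$\zeta_{\rm lay}(\boldsymbol g,C)\ge1-\operatorname{Var}X+V_{\rm s}(R-\eta)-5\epsilon.\tag{25}$$
Since $V^\star$ is concave, vanishes at zero, and is at most one,
$$V^\star(R+\eta)-V^\star(R-\eta)\le\frac{2\eta}R.\tag{26}$$
The first assertion follows from (24)–(26), the first inequality in (6), and $1-\operatorname{Var}X\ge0$. For the second, apply (25) at capacity $2c_\star C$ and use
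$$V_{\rm s}(2c_\star R-\eta)\ge V_{\rm s}\big(2c_\star(R-\eta)\big)\ge V^\star(R-\eta).$$

If $R<\eta$, then $\xi_N>2+8\epsilon$. Both assertions then hold because $\zeta_{\rm lay}\ge-5\epsilon$ at every capacity. ∎

## Appendix E: Proof of Theorem 3

Choose $n$ with $2\sigma_n^2>c$. By (23), there are a binary $J$ and a number $R>0$ such that
$$I(Z_n;J)<R<\frac Vc,\qquad\text{where } V=\operatorname{Var}\mathbb E[Z_n|J].$$
Put $C=R/\ln2$ and $N=(kn)^2$ for a large integer $k$. Let $\boldsymbol g$ repeat the $n$ equiprobable values of $Z_n$ periodically. Each block has length $M=kn$, so every sub-vector has exactly the empirical distribution of $Z_n$.

Consider a sub-vector of length $N_j$. Its layers define a function $W_j$ of $Z_n$. Reconstructing each layer by one number reduces the squared error, relative to the zero reconstruction, by at most
$$N_j\operatorname{Var}\mathbb E[Z_n|W_j]=N_j\operatorname{Var}\mathbb E[Z|W_j]\le N_jH(W_j),$$
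by Lemma 1(c). The type-class estimate shows that its positions cost at least $N_jH(W_j)-n\ln(N+1)$ nats. There are at most $\sqrt N$ sub-vectors, so every layered compressor with capacity $C$ satisfies
$$\zeta(\boldsymbol g)\le\frac1{\sigma_n^2}\Big(R+\frac{n\ln(N+1)}{\sqrt N}\Big).$$

For the benchmark, we use the type covering lemma [15, Lemma 9.1]. It states that if a test channel between finite alphabets has mutual information less than $R$ and expected distortion $d$ under a type $P$, then for large $N$ at most $e^{NR}$ codewords cover all sequences of type $P$ with distortion at most $d$ per entry.

Apply it with reproduction $\mathbb E[Z_n|J]$, whose distortion is $\sigma_n^2-V$. This gives $\zeta^\star(\boldsymbol g,C)\ge V/\sigma_n^2$. Since $V>cR$, the assertion holds for all large $k$. ∎
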